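# Learning Terminologies with Nested Disjunction from Structural Subsumption Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that description logics with unrestricted conjunction and disjunction can be learned in polynomial time from a teacher who reasons structurally. Structural subsumption treats `AND` as a greatest lower bound, `OR` as a least common subsumer, and role restrictions as monotone. It is sound and tractable, but incomplete for the standard semantics. The teacher's terminology may be cyclic and may use names that the learner never sees. We assume a known finite public vocabulary, and allow shared subexpressions in queries and new names in hypotheses. We prove that any concept is then exactly learnable from subsumption and equivalence queries, and that so is the entire subsumption relation between public descriptions. Structural subsumption queries also suffice for learning from individuals, under the standard semantics, all $\mathcal{ALC}$ concepts with least-fixpoint definitions. This class includes all Boolean circuits. If one-way functions exist, the last result fails when `OR` may appear only at the top of a query.

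## 1 INTRODUCTION

Cohen and Hirsh [1994] set out to determine which description logics can be learned efficiently. They took examples to be descriptions labeled by subsumption, and used the *least common subsumer* (LCS) to pac-learn the essentially conjunctive logic C-CLASSIC. They also observed that practical targets require disjunction, and that practical examples are individuals. Their method for disjunctions is a heuristic, and their method for individuals takes time exponential in the depth of the target.

Disjunction is a serious obstacle. It makes subsumption intractable, and nested disjunctions can express cryptographic functions. Intermediate concepts that occur in the target but in no example raise a similar difficulty, because the learner has to invent them.

In this paper we show that both obstacles disappear if the learner can query a structural reasoner. For such a reasoner, disjunction *is* the LCS. By nesting it inside queries, the learner can isolate a hidden part of the target and then ask questions about that part, without knowing which part it is. We obtain three polynomial-time learning results.

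1. Any concept, over any unknown terminology, is exactly learnable from structural subsumption and equivalence queries (Theorem 1).
2. The whole structural subsumption relation that a terminology induces on public descriptions is exactly learnable (Theorem 2). A special case is the word problem of a finitely presented lattice.
3. With structural subsumption queries, concepts with nested disjunction, both quantifiers and least-fixpoint recursion are learnable from individuals under the standard semantics (Theorem 3).

Throughout, the public vocabulary is finite and known, queries may share subexpressions, and hypotheses may introduce names. Theorem 4 shows that nested disjunction in queries is necessary for the third result, if one-way functions exist.

## 2 BACKGROUND

### 2.1 DESCRIPTIONS AND TERMINOLOGIES

A *description* is an *atom*, or $f(C)$ for a unary *operator* $f$, or $(\texttt{AND}\ C_1\ldots C_k)$ or $(\texttt{OR}\ C_1\ldots C_k)$ with $k\ge0$. We also write $\wedge$ and $\vee$. The empty `AND` is `THING`, and the empty `OR` is `NOTHING`.

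The intended operators are the universal and existential restrictions $(\texttt{ALL}\ r\ \cdot)$ and $(\texttt{SOMEC}\ r\ \cdot)$. The intended atoms are primitives, negated primitives, and restrictions such as `(AT-MOST 2 child)`. Thus every $\mathcal{ALC}$ concept in negation normal form is a description. Descriptions are stored as directed acyclic graphs, so a repeated subdescription is counted once.

A *terminology* $T$ is any finite set of inclusions $C\sqsubseteq D$ between descriptions.

### 2.2 STRUCTURAL REASONING

*Structural subsumption* $\sqsubseteq_T$ is the least transitive relation that contains $T$ and obeys these rules.

- **(S1)** $a\sqsubseteq a$ for every atom $a$.
- **(S2)** If $C\sqsubseteq D$, then $f(C)\sqsubseteq f(D)$.
- **(S3)** If some $C_i\sqsubseteq D$, then $\bigwedge_i C_i\sqsubseteq D$. If every $C_i\sqsubseteq D$, then $\bigvee_i C_i\sqsubseteq D$.
- **(S4)** If $C\sqsubseteq D_i$ for every $i$, then $C\sqsubseteq\bigwedge_i D_i$. If $C\sqsubseteq D_i$ for some $i$, then $C\sqsubseteq\bigvee_i D_i$.

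We omit the subscript for the teacher's terminology. The relation is reflexive, and it is sound for the standard semantics. It is complete for the logic $\mathcal{EL}$, which has only primitives, `AND` and `SOMEC` [Sofronie-Stokkermans, 2008]. It is not complete in general: it does not distribute `AND` over `OR`, and unlike CLASSIC it does not merge `ALL` restrictions. Without operators, it is the order of the bounded lattice presented by $T$.

Fix a finite nonempty set $Q$ of descriptions that is closed under subdescriptions and contains both sides of every inclusion of $T$. Its members are called *features*. The features *of* a description $x$ are
$$U(x)=\{q\in Q: x\sqsubseteq q\}.$$
A subset of $Q$ is *closed* if it is upward closed under $\sqsubseteq$ and contains each `AND` feature all of whose conjuncts it contains. Write $\mathrm{cl}$ for the corresponding closure operator.

The next two lemmas adapt classical facts about lattices [Skolem, 1920; Whitman, 1941; Dean, 1964]. We include proofs to cover the operators.

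**Lemma 1** *Structural subsumption is decidable in polynomial time. Each $U(x)$ is closed, and*
$$U\big(\textstyle\bigvee_i x_i\big)=\bigcap_i U(x_i),\qquad U\big(\bigwedge_i x_i\big)=\mathrm{cl}\big(\bigcup_i U(x_i)\big),$$
$$U(f(x))=\mathrm{cl}\,\{f(q)\in Q:q\in U(x)\}.$$

**Proof:** Let $\preceq$ be the least transitive relation on $Q$ that contains $T$ and obeys the rule instances mentioning only features. It is computable in polynomial time. For the moment, read "closed" with respect to $\preceq$. Define $u(x)$ recursively by the three equations, with $u(a)=\mathrm{cl}(\{a\}\cap Q)$ for atoms.

Induction on $x$ shows that $u(x)$ is closed and that $u(x)\subseteq U(x)$. Induction on $q\in Q$ shows that $u(q)=\{p:q\preceq p\}$. Hence the relation $u(C)\supseteq u(D)$ contains $T$. It is also transitive and obeys (S1)–(S4). So $x\sqsubseteq q$ implies $q\in u(q)\subseteq u(x)$.

Therefore $u=U$, and $\preceq$ is the restriction of $\sqsubseteq$ to $Q$. To decide $C\sqsubseteq D$, add the subdescriptions of $C$ and $D$ to $Q$. ∎

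Call $(C,D)$ *critical* if $C\sqsubseteq D$, but this is not the conclusion of any instance of (S1)–(S4) with true premises.

**Lemma 2** *If $(C,D)$ is critical, then $C\sqsubseteq q\sqsubseteq D$ for some feature $q$.*

**Proof:** Call a pair *basic* if it has such a feature. Let $\lhd$ be the closure of the basic pairs under (S1)–(S4). It contains $T$ and is contained in $\sqsubseteq$. It suffices to show that $\lhd$ is transitive, for then it equals $\sqsubseteq$, and a critical pair must be basic.

Suppose $C\lhd E\lhd D$, and use induction on the total size of the two derivations. If either pair is basic, so is $(C,D)$. If the first derivation ends with (S3), or the second with (S4), apply induction to its premises and then the same rule.

Otherwise the form of $E$ determines both last rules. If $E$ is an atom, then $C=E=D$. If $E=f(E')$, both rules are (S2), and induction applies to their premises. If $E$ is an `AND` or an `OR`, the premises include $C\lhd E_i$ and $E_i\lhd D$ for some $i$, and induction applies again. ∎

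### 2.3 LEARNING WITH QUERIES

The learner is given a *public vocabulary* $\Sigma$ of $s$ atoms and operators. Descriptions over $\Sigma$ are *public*. The teacher holds a terminology $T$, which may also use *private* atoms.

In *concept learning* the teacher also holds a target description $C^*$. A *subsumption query* asks whether $x\sqsubseteq C^*$, for a public $x$. An *equivalence query* presents a terminology $H$ and a description $B$, which may use atoms of the learner's own. The teacher returns a public $x$ on which $x\sqsubseteq_H B$ and $x\sqsubseteq_T C^*$ disagree, if there is one.

In *terminology learning* a subsumption query asks whether $C\sqsubseteq D$, for public $C$ and $D$. An equivalence query presents a terminology $H$. The teacher returns a public pair on which $\sqsubseteq_H$ and $\sqsubseteq_T$ disagree, if there is one.

From now on $Q$ is the set of subdescriptions of the teacher's terminology and target (or $\{\texttt{THING}\}$ if there are none), and $n=|Q|$. The learner is not told $n$. It *learns exactly in polynomial time* if it reaches a hypothesis with no counterexample, and its running time is always polynomial in $n$, $s$ and the size $n_e$ of the largest counterexample so far. Replacing equivalence queries by random examples turns such a learner into a pac-learner that asks subsumption queries [Angluin, 1988].

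### 2.4 EARLIER RESULTS

Cohen and Hirsh [1994] show that a logic with NP-hard or coNP-hard subsumption is not pac-learnable from descriptions unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This is a reason to study disjunction under a tractable form of subsumption. Dropping distributivity is an established way to obtain one. It is used in the description logic of van der Berg *et al.* [2023], whose operators obey more laws than ours, and in orthologic [Guilloud and Kunčak, 2024].

The closest positive result is that of Frazier and Pitt [1996], who learn CLASSIC from subsumption and equivalence queries. Later work covers conjunctive queries and their unions [ten Cate and Dalmau, 2022], and $\mathcal{EL}$ concepts under a known ontology [Funk *et al.*, 2021]. None of these classes has nested disjunction. Konev *et al.* [2018] learn several restricted kinds of terminology. They also prove that $\mathcal{EL}$ terminologies are not polynomially learnable when queries and hypotheses are written in $\mathcal{EL}$ over the target's vocabulary. Theorem 2 is consistent with this, since our queries use `OR` and our hypotheses use new names.

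Horn theories without hidden variables are learnable [Angluin *et al.*, 1992], and we borrow that algorithm's rule for maintaining a list of clause bodies. Hidden variables let a Horn theory simulate a circuit, and even Boolean formulas are cryptographically hard to learn with membership queries [Angluin and Kharitonov, 1995]. Angluin *et al.* [2009] learn certain circuits by injecting values into internal wires. Our learner has no names for the wires, and must construct its own access to them.

## 3 CONCEPTS ARE LEARNABLE

A learner that only collects conjunctions cannot succeed, since the target $(a_1\vee b_1)\wedge\dots\wedge(a_k\vee b_k)$ needs $2^k$ of them. The learner must discover the inner features. The equation $U(x\vee y)=U(x)\cap U(y)$ suggests how. If $x$ and $y$ have a feature for different reasons, then $x\vee y$ keeps the feature and loses the reasons.

### 3.1 PROBES

The learner maintains a growing set of *probes*. These are procedures that accept or reject public descriptions. The first probe $g_0$ accepts $x$ if the teacher says that $x\sqsubseteq C^*$.

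Every other probe is given by a tuple $(\tau,f,lo,hi)$. Here $\tau$ is an earlier probe, $f$ is an operator or the identity, and $lo$ and $hi$ are public descriptions that change over time. On input $x$, the probe runs $\tau$ on $lo\wedge f(hi\vee x)$.

- If $\tau$ accepts, the probe sets $hi:=hi\vee x$ and accepts.
- Otherwise it sets $lo:=lo\wedge f(hi\vee x)$ and rejects.

Each probe $g$ also keeps a description $r_g$, initially `NOTHING`, and sets $r_g:=r_g\vee x$ whenever it accepts $x$. Let $V(x)$ be the set of probes that accept $x$. The learner computes it by running them all.

A probe is created only after the learner has checked two conditions.

- **(P1)** $\tau$ rejects $lo$ and accepts $lo\wedge f(hi)$.
- **(P2)** Either $f$ is the identity and $V(hi)\subseteq V(lo)$, or $lo$ was formed as the conjunction of the $f(r_g)$ for $g\in V(hi)$.

Each probe also serves as a new atom in hypotheses. An *item* is a probe $g$, an expression $f(g)$ with $f\in\Sigma$, or an atom of $\Sigma$. For an item $y$, let $\rho(y)$ be the public description obtained by substituting the current $r_g$ for $g$. For a set of items, let $\rho(Y)=\bigwedge_{y\in Y}\rho(y)$. A public description that is not an `OR` has the items
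$$I(a)=\{a\},\qquad I(f(x))=\{f(g):g\in V(x)\},\qquad I\big(\textstyle\bigwedge_i x_i\big)=\bigcup_i V(x_i).$$

### 3.2 THE ALGORITHM

The algorithm runs in phases $t=1,2,\ldots$. It uses three subroutines to look for new probes.

**SPLIT**$(\tau,x,z_1,\ldots,z_l)$ is called when $\tau$ rejects $x$, $\tau$ accepts $\bigwedge_i z_i$, and each $V(z_i)\subseteq V(x)$. It finds the first $i$ such that $\tau$ accepts $x\wedge z_1\wedge\dots\wedge z_i$. It then creates the probe $(\tau,\mathrm{id},\,x\wedge z_1\wedge\dots\wedge z_{i-1},\,z_i)$.

**EXPAND**$(\tau,E)$ is called when $\tau$ accepts $E$ and $E$ is not an `OR`. If $\tau$ accepts $\rho(I(E))$, it returns. Otherwise, if $E=\bigwedge_i E_i$, it calls SPLIT$(\tau,\rho(I(E)),E_1,E_2,\ldots)$. If $E=f(E')$, it creates the probe $(\tau,f,\rho(I(E)),E')$.

**SATURATE** takes sets of items $Y_1,\ldots,Y_k$ and tests $\tau_1,\ldots,\tau_k$. It uses the values of $\rho$ at the time of the call. Say that $x$ is *small for $j$* if $\tau_j$ rejects $x$ and $V(x)\subseteq Y_j$. Write $i\to j$ if $\rho(Y_i\cap Y_j)$ is small for $j$.

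The subroutine sets $Z_j=\{\rho(y):y\in Y_j\}$ and performs $t$ rounds. In each round, for each pair $i\to j$, it forms
$$w=\bigwedge\{z\vee z' : z\in Z_i,\ z'\in Z_j\}.$$
If $w$ is small for $j$, it is added to $Z_j$. Otherwise $w$ is accepted by some $\tau$ that is either $\tau_j$ or a probe outside $Y_j$. The subroutine then calls SPLIT on $\tau$, $\rho(Y_i\cap Y_j)$ and the conjuncts of $w$.

Phase $t$ of the algorithm **PROBELEARN** keeps all existing probes, and starts with an empty list $Y_1,Y_2,\ldots$ of sets of items. It repeats the following steps at most $t$ times.

1. Let $H$ contain $y\sqsubseteq g$ for each item $y$ and each $g\in V(\rho(y))$, and $\bigwedge Y_j\sqsubseteq g$ for each $j$ and each $g\in V(\rho(Y_j))$. Ask the equivalence query $(H,g_0)$. Halt if there is no counterexample.
2. Write $W(x)=\{g:x\sqsubseteq_H g\}$. Choose a subdescription $E$ of the counterexample, of least height, with $V(E)\not\subseteq W(E)$. Choose $h\in V(E)\setminus W(E)$ and call EXPAND$(h,E)$.
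3. Let $Y=I(E)\cup W(E)$. Find the first $j$ with $V(\rho(Y_j\cap Y))\not\subseteq Y$, and replace $Y_j$ by $Y_j\cap Y$. If there is no such $j$, append $Y$ to the list.
4. Call SATURATE on the list, taking for $\tau_j$ any probe in $V(\rho(Y_j))\setminus Y_j$.

The phase ends early if a probe is created, a check fails, or a step cannot be carried out.

### 3.3 ANALYSIS

**Theorem 1** *Under structural subsumption, PROBELEARN exactly learns every concept $C^*$ over every unknown terminology $T$ in polynomial time. The number of equivalence queries is polynomial in $n$ and $s$ alone.*

The proof uses three lemmas. Fix any finite initial part of a run. The first lemma says that, in hindsight, each probe has been testing a single feature.

**Lemma 3** *There are distinct features $q_g$, one for each probe, such that in this part of the run $g$ accepted an input $x$ exactly when $x\sqsubseteq q_g$. In particular there are at most $n$ probes.*

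**Proof:** We use induction on the order of creation, starting with $q_{g_0}=C^*$. For a later probe $(\tau,f,lo,hi)$, all we need from $\tau$ is the following property.

> **(∗)** There is a set $S\subseteq Q$ such that each description given to $\tau$, by this probe or in (P1), was accepted exactly when it had a feature in $S$.

It holds with $S=\{q_\tau\}$.

By (P1) and the update rule, $lo$ never has a feature in $S$, while $lo\wedge f(hi)$ always does. Let $lo^*$ and $hi^*$ be the final values. We claim that some feature $q$ satisfies
$$hi^*\sqsubseteq q\qquad\text{and}\qquad lo^*\not\sqsubseteq f(q).$$
Otherwise Lemma 1 gives $U(f(hi^*))\subseteq U(lo^*)$, and hence $U(lo^*\wedge f(hi^*))=U(lo^*)$, a contradiction. We assign $q$ to the probe.

If $x$ was accepted, then $x\sqsubseteq hi^*\sqsubseteq q$. If $x$ was rejected, then $lo^*\sqsubseteq f(hi\vee x)$ for a value $hi\sqsubseteq hi^*\sqsubseteq q$. In that case $x\sqsubseteq q$ would give $lo^*\sqsubseteq f(q)$, so $x\not\sqsubseteq q$.

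Finally, suppose $q=q_g$ for an earlier probe $g$. Then $g\in V(hi)$ for the initial $hi$. Also $r_g\sqsubseteq q_g$, because $r_g$ is a disjunction of accepted inputs. Either case of (P2) now gives $lo\sqsubseteq f(q)$ for the initial $lo$. Hence $lo^*\sqsubseteq f(q)$, a contradiction. ∎

We may therefore reason with $V(x)=\{g:x\sqsubseteq q_g\}$. There are at most $m=(n+1)(s+1)$ items. Whenever SPLIT or EXPAND is called as specified and tries to create a probe, (P1) and (P2) hold.

Call a phase *quiet* if no probe is created and no set $U(r_g)$ changes during it. These sets can only shrink, so at most $n+n^2$ phases are not quiet. We record three facts.

- **(F1)** $r_g\sqsubseteq q_g$. Hence every probe in $Y$ belongs to $V(\rho(Y))$.
- **(F2)** Each $r_g$ only becomes more general. Once $V(x)$ has been computed, $x\sqsubseteq r_g$ for all $g\in V(x)$.
- **(F3)** In a quiet phase, $U(\rho(Y))$ and $V(\rho(Y))$ depend only on $Y$ and not on the time. This follows from Lemma 1.

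**Lemma 4** *In a quiet phase, $W(x)\subseteq V(x)$ for every public $x$.*

**Proof:** Let $\sigma$ substitute $\bigwedge U(r_g)$ for each probe $g$. By Lemma 1, $U(\sigma y)=U(\rho(y))$ for each item $y$, and $U(\sigma\bigwedge Y)=U(\rho(Y))$.

If $\bigwedge Y\sqsubseteq g$ is in $H$, then $U(r_g)\subseteq U(\rho(Y))$ by (F2) and (F3). Hence $\sigma\bigwedge Y\sqsubseteq\sigma g$. The same holds for the inclusions $y\sqsubseteq g$. Thus $\sigma$ turns derivations from $H$ into derivations from $T$. So $x\sqsubseteq_H g$ implies $x\sqsubseteq\sigma g\sqsubseteq q_g$. ∎

The last lemma will show that a long list forces the discovery of a new probe.

**Lemma 5** *Suppose SATURATE is called in a quiet phase with $t>kn$. Suppose also that, for each $j$:*

- *$\tau_j$ decides $x\sqsubseteq B_j$ for a fixed description $B_j$;*
- *$\rho(Y_j)\sqsubseteq p_j\sqsubseteq B_j$ for some feature $p_j$;*
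- *$\rho(y)$ is small for $j$ whenever $y\in Y_j$.*

*Then there are features $c_1,\ldots,c_k$ such that $i\to j$ implies $c_i\ne c_j$.*

**Proof:** Every member of $Z_j$ is small for $j$. Hence each conjunct of $w$ satisfies $V(z\vee z')\subseteq Y_i\cap Y_j$. By (F1), it follows that $V(z\vee z')\subseteq V(\rho(Y_i\cap Y_j))$. If $w$ were not small for $j$, SPLIT would thus be called as specified and would create a probe. The phase is quiet, so every $w$ is added.

Let $\hat Z_j=\bigcup_{z\in Z_j}U(z)$. These $k$ subsets of $Q$ only grow, so there is a round in which none of them changes. Consider that round.

The set $\hat Z_j$ is not closed. If it were, Lemma 1 would give $p_j\in U(\rho(Y_j))\subseteq\hat Z_j$, and $\tau_j$ would accept a member of $Z_j$. But $\hat Z_j$ is upward closed. So there is an `AND` feature $c_j\notin\hat Z_j$ whose conjuncts all lie in $\hat Z_j$.

Suppose $i\to j$ and $c_i=c_j$. Each conjunct of $c_j$ lies in $\hat Z_i\cap\hat Z_j$, and is therefore a feature of some $z\vee z'$. Hence $c_j\in U(w)$. Adding $w$ then changes $\hat Z_j$, a contradiction. ∎

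**Proof of Theorem 1:** We show that the algorithm halts in any quiet phase with $t>n(m+1)$. The list in such a phase has three invariants.

- **(L1)** $V(\rho(y))\subseteq Y_j$ for all $y\in Y_j$.
- **(L2)** $V(\rho(Y_j))\not\subseteq Y_j$.
- **(L3)** $V(\rho(Y_i\cap Y_j))\subseteq Y_j$ whenever $i<j$.

By Lemma 4, a counterexample $x$ has $g_0\in V(x)\setminus W(x)$. So $E$ exists, and $V=W$ on its proper subdescriptions. It follows from (S3) that $E$ is not an `OR`. As EXPAND creates no probe, $h\in V(\rho(I(E)))$. Hence $V(\rho(Y))\not\subseteq Y$.

Moreover $E\sqsubseteq_H y$ for every $y\in Y$. By the definition of $H$, we get $V(\rho(y))\subseteq Y$ for $y\in Y$, and $V(\rho(Y_j))\subseteq Y$ whenever $Y_j\subseteq Y$. The latter shows that a replacement in Step 3 strictly shrinks $Y_j$.

Step 3 therefore preserves (L1) and (L2). Appending preserves (L3), because no index $j$ qualified. If $Y_j$ is replaced and $i<j$, then
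$$V(\rho(Y_i\cap Y_j\cap Y))\subseteq V(\rho(Y_i\cap Y_j))\cap V(\rho(Y_i\cap Y))\subseteq Y_j\cap Y,$$
since $j$ was the first index to qualify. Instances of (L3) in which $j$ is the earlier index survive the shrinking of $Y_j$.

The invariants give the three conditions of Lemma 5, with $B_j=p_j=q_{\tau_j}$. They also give $i\to j$ for all $i<j$. Since $t>n(n+1)$, a list of length $n+1$ would yield $n+1$ distinct features. So at most $n$ sets are appended, and each shrinks at most $m$ times. The phase receives at most $n(m+1)$ counterexamples, and then the algorithm halts.

There are consequently at most $n(m+1)+n+n^2+1$ phases. This bound does not depend on the initial part of the run that we fixed, so it holds for the whole run.

It remains to bound the work in an arbitrary phase. The list has at most $t$ entries, and each $Z_j$ has at most $m+t^2$ members. Running a probe passes through at most $n$ probes, asks one query, and creates $O(n)$ graph nodes. The numbers of queries and of new nodes and edges in a phase are thus polynomial in $t,n,s,n_e$. They do not depend on the size of the descriptions already built. Hence all descriptions have polynomial size. Finally, $W$ is computable in polynomial time by Lemma 1. ∎

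## 4 TERMINOLOGIES ARE LEARNABLE

We now let both sides of a subsumption vary. There is no probe $g_0$ to start from. Nor can we treat the right side $D$ of each counterexample as a new target, since there are infinitely many such targets. Lemma 2 offers a way out: near a critical pair, the test $x\sqsubseteq D$ depends only on the features of $x$.

### 4.1 PROBES FROM CRITICAL PAIRS

Reversing all inclusions and exchanging `AND` with `OR` preserves the rules. Everything in Section 3 therefore has a mirror image. We call the original objects *left* and their images *right*, and mark the latter with primes. Thus $U'(x)=\{q\in Q:q\sqsubseteq x\}$, a right probe decides $q\sqsubseteq x$, and $\rho'(Y')$ is an `OR`. A phase is now quiet if it is quiet on both sides. Each statement below also holds in mirror image.

**Lemma 6** *Let $(C,D)$ be critical and $C\sqsubseteq X\sqsubseteq D$. Then $(X,D)$ is critical in either of these cases:*

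- *$X$ is an `AND`, and none of its conjuncts is subsumed by $D$;*
- *$C=f(x)$ and $X=f(y)$ for an operator $f$, and $x\sqsubseteq y$.*

**Proof:** If (S4) yielded $X\sqsubseteq D$ from true premises, it would do the same for $C\sqsubseteq D$. In the first case the only other candidate is (S3), which is excluded by assumption. In the second case it is (S2), with $D=f(z)$ and $y\sqsubseteq z$. But then $x\sqsubseteq z$, so $(C,D)$ would not be critical. ∎

For a public $D$, let $\tau_D$ be the test that asks the teacher whether $x\sqsubseteq D$. We allow probes $(\tau_D,f,lo,hi)$, subject to (P1), (P2) and one more check.

- **(P3)** The learner has a description $C$ such that $(C,D)$ is critical and $C\sqsubseteq lo$. Moreover, either $f$ is an operator and $C=f(hi)$, or $f$ is the identity and $C\sqsubseteq hi\not\sqsubseteq D$.

All of this can be checked by subsumption queries.

Lemma 3 remains true, because (∗) holds with $S=U'(D)$. Indeed, a rejected description has no feature in $S$. An accepted one has the form $lo\wedge f(y)$, where $y$ subsumes the initial $hi$. Here $C\sqsubseteq f(y)$, and by induction $C\sqsubseteq lo\not\sqsubseteq D$. If $f(y)\not\sqsubseteq D$, then $(lo\wedge f(y),D)$ is critical by Lemma 6. Otherwise $f$ is an operator, and $(f(y),D)$ is critical by the same lemma. Either way, Lemma 2 supplies a feature in $S$.

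### 4.2 THE ALGORITHM

A *bridge* is a pair $(\alpha,\beta)$, where $\alpha$ is a left item or a set of left items, and $\beta$ is a right item or a set of right items. We require that $(\rho(\alpha),\rho'(\beta))$ be critical, and that a side which is a set satisfy (L1) or its mirror image. A bridge stands for the inclusion $\alpha\sqsubseteq\beta$, with a set read as an `AND` on the left and an `OR` on the right.

Two bridges have the same *type* if, on each side, they either have the same single item or both have sets. The learner keeps one list of bridges for each type. For a set of left items, put $\varphi(Y)=Y\cup V(\rho(Y))$.

Phase $t$ of **TERMLEARN** starts with all lists empty, and repeats the following steps at most $t$ times. It ends early under the same conditions as before.

1. Let $H$ consist of the inclusions from Step 1 of PROBELEARN, their counterparts for the right probes, and the listed bridges. Ask an equivalence query. Halt, or receive a counterexample $(C_0,D_0)$.
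2. If some subdescription $E$ of $C_0$ has $V(E)\not\subseteq W(E)$, perform Steps 2–4 of PROBELEARN on $C_0$ and return to Step 1. Otherwise try the mirror image on $D_0$.
3. If neither applies, choose subdescriptions $C$ of $C_0$ and $D$ of $D_0$, of least total height, such that $C\sqsubseteq D$ and $C\not\sqsubseteq_H D$.
4. Call EXPAND$(\tau_D,C)$. If some $y\in I(C)$ has $\rho(y)\sqsubseteq D$, let $\alpha=y$. Otherwise let
$$\alpha=I(C)\cup\bigcup_{y\in I(C)}V(\rho(y)).$$
Obtain $\beta$ by the mirror image of this step, applied to the pair $(\rho(\alpha),D)$.
5. Let $(\alpha_i,\beta_i)$, $i=1,2,\ldots$, be the list of the same type as $(\alpha,\beta)$. If $\alpha$ is a set, the following moves are available for each $i$, where $X=\alpha\cap\varphi(\alpha_i)$.
   - (a) If $X\ne\alpha$ and $\rho(X)\sqsubseteq\rho'(\beta)$, replace $\alpha$ by $X$.
   - (b) If $\rho(X)\not\sqsubseteq\rho'(\beta)$ and $V(\rho(X))\not\subseteq\alpha$, add $V(\rho(X))$ to $\alpha$.

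   If $\beta$ is a set, the mirror moves are available. Make moves until none applies. End the phase if this takes more than $t$ moves.
6. Find the first $i$ with $\alpha\subseteq\varphi(\alpha_i)$ and $\beta\subseteq\varphi'(\beta_i)$, where the condition on a single-item side counts as true. Replace that entry by $(\alpha,\beta)$. If there is no such $i$, append $(\alpha,\beta)$.
7. If the left sides in this list are sets, call SATURATE on them with the tests $\tau_j=\tau_{\rho'(\beta_j)}$. Do the mirror image on the right.

### 4.3 ANALYSIS

**Theorem 2** *For every terminology $T$, TERMLEARN finds in polynomial time a terminology $H$, possibly with new atoms, such that $\sqsubseteq_H$ and $\sqsubseteq_T$ agree on all pairs of public descriptions.*

**Proof:** There are at most $n$ probes on each side, so at most $2(n+n^2)$ phases are not quiet. The work in each phase is bounded as in Theorem 1. It suffices to show that the algorithm halts in any quiet phase in which $t$ exceeds a fixed polynomial in $n$ and $s$. Consider such a phase.

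*Two observations.* First, if $(\rho(\alpha),D)$ is critical at some time, it remains critical as the $r_g$ change. Lemma 2 and (F3) preserve the subsumption, and (F2) and Lemma 6 preserve criticality. In particular, a bridge remains a bridge.

Second, suppose $(\rho(Y),D)$ is critical, $X\subseteq Y$, and $\rho(X)\not\sqsubseteq D$. Once $V(\rho(X))$ is computed, each of its members $g$ satisfies $\rho(X)\sqsubseteq r_g$. Hence $r_g\not\sqsubseteq D$ and $U(r_g)\subseteq U(\rho(X))$. Adding $V(\rho(X))$ to $Y$ therefore keeps the pair critical, by Lemma 6, and leaves $\varphi(Y)$ unchanged. Each added probe $g$ satisfies $V(r_g)\subseteq V(\rho(X))$, as (L1) requires.

*Steps 1–3.* Extend the substitution $\sigma$ of Lemma 4 by sending each right probe $g$ to $\bigvee U'(r'_g)$. For a bridge, $U(\sigma\alpha)=U(\rho(\alpha))$ and $U'(\sigma\beta)=U'(\rho'(\beta))$. These sets meet by Lemma 2, so $\sigma\alpha\sqsubseteq\sigma\beta$. Thus Lemma 4 and its mirror image still hold. Also, every counterexample satisfies $C_0\sqsubseteq D_0$ and $C_0\not\sqsubseteq_H D_0$.

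By the proof of Theorem 1, Step 2 handles at most $2n(m+1)$ counterexamples. For any other counterexample, the pair $(C,D)$ of Step 3 exists, and its minimality makes it critical. Since $V=W$ on the subdescriptions of $C$,
$$C\sqsubseteq_H y\quad\text{for all }y\in I(C)\cup V(C).\tag{1}$$

*Step 4 produces a bridge.* By (F2), $C\sqsubseteq\rho(y)$ for every $y\in I(C)$. If $C$ is an `AND`, none of its conjuncts is subsumed by $D$. So any probe proposed by EXPAND would satisfy (P3). As the phase is quiet, $\rho(I(C))\sqsubseteq D$.

Suppose $\rho(y)\sqsubseteq D$ for some $y\in I(C)$. Then $C$ is not an `AND`, since otherwise $\rho(y)$ would subsume a conjunct of $C$. So either $\rho(y)$ is the atom $C$, or the second case of Lemma 6 applies. In both cases $(\rho(y),D)$ is critical.

If there is no such $y$, then $(\rho(I(C)),D)$ is critical by Lemma 6. Apply the second observation with $X=\{y\}$ for each $y\in I(C)$. It shows that $(\rho(\alpha),D)$ is critical, that $\alpha$ satisfies (L1), and that
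$$\varphi(\alpha)\subseteq I(C)\cup V(C).\tag{2}$$
The right side is treated in the same way.

*Step 5 preserves the bridge and terminates.* By (F2) and (F3),
$$X\subseteq\varphi(\alpha_i)\quad\text{implies}\quad\varphi(X)\subseteq\varphi(\alpha_i).\tag{3}$$
Move (a) preserves criticality by Lemma 6. By (3), it preserves (L1) and strictly shrinks $\varphi(\alpha)$. By the second observation, move (b) preserves the bridge, and enlarges $\alpha$ without changing $\varphi(\alpha)$. There are thus at most $(m+1)^2$ moves on each side, and (2) remains true.

When no move applies and $\alpha$ is a set, each $i$ satisfies either $\alpha\subseteq\varphi(\alpha_i)$ or
$$\rho(X)\not\sqsubseteq\rho'(\beta)\ \text{ and }\ V(\rho(X))\subseteq\alpha,\qquad\text{where }X=\alpha\cap\varphi(\alpha_i).\tag{4}$$
In case (4), say that $(\alpha,\beta)$ is *separated on the left* from entry $i$.

*Step 6 makes progress.* Suppose entry $i$ is replaced. By (3), on each side that is a set, the value of $\varphi$ or $\varphi'$ shrinks or stays the same. Suppose that none of these values shrinks. Then (1) and (2) give $C\sqsubseteq_H\alpha_i$, and their mirror images give $\beta_i\sqsubseteq_H D$. (For a single-item side, (1) suffices.) Since $\alpha_i\sqsubseteq\beta_i$ is in $H$, this contradicts $C\not\sqsubseteq_H D$. Hence each entry is replaced at most $2m$ times.

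*The lists are short.* Every entry is separated, on at least one side, from each earlier entry. This holds when the entry is written, because Step 6 chooses the first suitable position. It survives replacement of an earlier entry, because that only shrinks the set $X$ in (4).

Now consider the left call of SATURATE in Step 7. Each $z'\in Z_j$ satisfies $\rho(\alpha_j)\sqsubseteq z'\not\sqsubseteq\rho'(\beta_j)$, and so does each $z\vee z'$. Hence any probe that SPLIT proposes with the test $\tau_j$ satisfies (P3), with $\rho(\alpha_j)$ in the role of $C$. The proof of Lemma 5 therefore applies, with $B_j=\rho'(\beta_j)$ and with $p_j$ supplied by Lemma 2. Furthermore, if entry $j$ is separated on the left from entry $i$, then $i\to j$, since $\alpha_i\cap\alpha_j\subseteq\alpha_j\cap\varphi(\alpha_i)$.

Suppose $t>n(n^2+1)$ and a list reaches length $n^2+1$. Lemma 5 and its mirror image assign each entry a pair of features $(c_j,c'_j)$, where we use a fixed feature on a single-item side. Separated entries receive different pairs. There are only $n^2$ pairs, so this is impossible.

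There are at most $(m+1)^2$ types. The phase thus receives at most
$$2n(m+1)+(m+1)^2n^2(2m+1)$$
counterexamples. If $t$ exceeds this number and the other bounds used above, the algorithm halts. ∎

Without operators, Theorem 2 says that the word problem of a finitely presented bounded lattice is exactly learnable in polynomial time, by a presentation with extra generators. This holds even if only some of the teacher's generators can be mentioned.

## 5 LEARNING FROM INDIVIDUALS

### 5.1 THE STANDARD SEMANTICS

Let the operators be $(\texttt{ALL}\ r\ \cdot)$ and $(\texttt{SOMEC}\ r\ \cdot)$ for finitely many public roles $r$. Assume that each public atom can be evaluated in polynomial time in a finite interpretation. An *individual* is a finite interpretation $\mathcal I$ of $\Sigma$, with domain $\Delta$, together with an element $e\in\Delta$.

A *program* is a terminology in which the right side of each inclusion is a private atom. In $\mathcal I$, the private atoms receive the least extensions that satisfy the program. A program $T$ and a description $C^*$ thus *cover* a set of individuals. This includes all $\mathcal{ALC}$ concepts, with acyclic or least-fixpoint definitions. With no roles, it includes all Boolean circuits, after negations are pushed to the inputs. The hypotheses of PROBELEARN are programs.

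Following Cohen and Hirsh [1994], we convert an individual to a description. Disjunction and sharing make the result polynomial in its depth. Let $d_0(e)=\texttt{THING}$, and let $d_{k+1}(e)$ be the conjunction of:

- the public atoms true of $e$;
- $(\texttt{SOMEC}\ r\ d_k(e'))$, for each role $r$ and each $r$-filler $e'$ of $e$;
- $(\texttt{ALL}\ r\ \bigvee_{e'}d_k(e'))$ for each role $r$, where $e'$ ranges over the $r$-fillers of $e$.

**Lemma 7** *Let $T$ be a program and $k\ge n|\Delta|$. Then $(T,C^*)$ covers $(\mathcal I,e)$ if and only if $d_k(e)\sqsubseteq C^*$.*

**Proof:** Since $e$ satisfies $d_k(e)$, soundness gives the "if" direction.

For the converse, induction shows $d_{k+1}(e)\sqsubseteq d_k(e)$. So the tuple $(U(d_k(e)))_{e\in\Delta}$ grows with $k$. By Lemma 1 each tuple determines the next, so the sequence is constant from $k=n|\Delta|$ on. Call its limit $(u(e))_e$.

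Extend $\mathcal I$ to $\mathcal J$ by giving each private atom $a$ the extension $\{e:a\in u(e)\}$. We claim that if $e$ satisfies a feature $q$ in $\mathcal J$, then $q\in u(e)$. The proof is by induction on $q$. Atoms are immediate, and the cases of `AND` and `OR` hold because $u(e)$ is closed. If $q=(\texttt{SOMEC}\ r\ p)$, some filler has $d_k(e')\sqsubseteq p$. If $q=(\texttt{ALL}\ r\ p)$, every filler does, so $\bigvee_{e'}d_k(e')\sqsubseteq p$. In both cases $d_{k+1}(e)\sqsubseteq q$.

By the claim, $\mathcal J$ satisfies $T$. The least extensions of the private atoms are therefore contained in those of $\mathcal J$. By monotonicity, a covered element $e$ satisfies $C^*$ in $\mathcal J$. Hence $C^*\in u(e)$. ∎

**Theorem 3** *Given structural subsumption queries, programs are exactly learnable in polynomial time under the standard semantics, from equivalence queries whose counterexamples are individuals. The output is a program that covers the same individuals as the target. With the same subsumption queries, programs are pac-learnable from individuals under every distribution.*

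**Proof:** Run PROBELEARN. Given a misclassified individual, try $k=1,2,\ldots$ until the teacher and the hypothesis disagree on $d_k(e)$, and use this description as the counterexample.

By Lemma 7, applied to both programs, a disagreement occurs by $k=\max(n,n_H)|\Delta|$, where $n_H$ counts the subdescriptions of the hypothesis. The number $n_H$ is polynomial in $n$ and $s$. So the counterexamples have polynomial size, and Theorem 1 applies. Programs can be evaluated on individuals in polynomial time, which gives the pac version. ∎

### 5.2 NESTED DISJUNCTION IN QUERIES IS NECESSARY

Call a query *flat* if it is a disjunction of descriptions that contain no `OR`. The next result is the usual argument from pseudorandom functions. It locates the source of the learner's power.

**Theorem 4** *If one-way functions exist, no polynomial-time algorithm pac-learns programs from individuals and flat subsumption queries. This holds even with an empty terminology, no roles, and arbitrary polynomial-time evaluable hypotheses.*

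**Proof:** If one-way functions exist, there is a family of functions $F:\{0,1\}^k\to\{0,1\}$ with polynomial-size circuits such that no polynomial-time oracle algorithm distinguishes a random member from a random function [Goldreich *et al.*, 1986; Håstad *et al.*, 1999]. Write a circuit for $F$ as a description $B$ over primitives $p_i$ and their negations $\bar p_i$. Let
$$C^*=\Big(B\wedge\bigwedge_i(p_i\vee\bar p_i)\Big)\vee\bigvee_i(p_i\wedge\bar p_i).$$
On individuals, $C^*$ computes $F$.

A conjunction of a set $X$ of atoms is subsumed by $C^*$ exactly when $C^*$ evaluates to true with the atoms in $X$ true and all others false. One direction is soundness, with the atoms regarded as independent. The other is an induction on $C^*$.

So the answer is yes if $X$ contains a complementary pair. Otherwise it is no if $X$ omits some index, and in the remaining case it is a value of $F$. A flat query is answered by checking each disjunct.

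An oracle for $F$ therefore suffices to simulate the learner under the uniform distribution. With $\epsilon=\delta=1/4$, the hypothesis predicts $F$ at a fresh random point with probability at least $9/16$. For a random function, with the simulation cut off at the learner's time bound, this probability is at most $1/2$ plus a negligible amount. This distinguishes the two cases, a contradiction. ∎

## 6 CONCLUDING REMARKS

Cohen and Hirsh used the least common subsumer to form hypotheses. We have used it inside queries, where it gives access to the hidden parts of a terminology. Under structural subsumption, this makes concepts and whole terminologies learnable in polynomial time, with no restriction on disjunction, cycles or private names. For concepts defined by programs, the result carries over to individuals under the standard semantics.

The results need a teacher who answers subsumption queries structurally. They do not apply as they stand to a complete classical reasoner, or to one that performs CLASSIC's normalization. The queries rely on shared subexpressions, and the polynomial bounds are large; we have not tested the algorithms experimentally. It remains open whether queries of polynomial size without sharing suffice, and whether a terminology without private atoms can be learned without introducing any.

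## References

(Angluin, 1988) D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

(Angluin and Kharitonov, 1995) D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50, 1995.

(Angluin *et al.*, 1992) D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9, 1992.

(Angluin *et al.*, 2009) D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. *Journal of Computer and System Sciences*, 75, 2009.

(Cohen and Hirsh, 1994) W. W. Cohen and H. Hirsh. Learning the CLASSIC description logic: theoretical and experimental results. In *Proceedings of KR*, 1994.

(Dean, 1964) R. A. Dean. Free lattices generated by partially ordered sets and preserving bounds. *Canadian Journal of Mathematics*, 16, 1964.

(Frazier and Pitt, 1996) M. Frazier and L. Pitt. CLASSIC learning. *Machine Learning*, 25, 1996.

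(Funk *et al.*, 2021) M. Funk, J. C. Jung, and C. Lutz. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. In *Proceedings of IJCAI*, 2021.

(Goldreich *et al.*, 1986) O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33, 1986.

(Guilloud and Kunčak, 2024) S. Guilloud and V. Kunčak. Orthologic with axioms. *Proceedings of the ACM on Programming Languages*, 8 (POPL), 2024.

(Håstad *et al.*, 1999) J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

(Konev *et al.*, 2018) B. Konev, C. Lutz, A. Ozaki, and F. Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research*, 18, 2018.

(Skolem, 1920) T. Skolem. Logisch-kombinatorische Untersuchungen über die Erfüllbarkeit oder Beweisbarkeit mathematischer Sätze nebst einem Theoreme über dichte Mengen. *Videnskapsselskapets Skrifter*, 1920.

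(Sofronie-Stokkermans, 2008) V. Sofronie-Stokkermans. Locality and subsumption testing in $\mathcal{EL}$ and some of its extensions. In *Advances in Modal Logic*, 2008.

(ten Cate and Dalmau, 2022) B. ten Cate and V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. *ACM Transactions on Database Systems*, 47, 2022.

(van der Berg *et al.*, 2023) I. van der Berg, A. De Domenico, G. Greco, K. B. Manoorkar, A. Palmigiano, and M. Panettiere. Non-distributive description logic. arXiv:2307.09561, 2023.

(Whitman, 1941) P. M. Whitman. Free lattices. *Annals of Mathematics*, 42, 1941.
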